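\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,braket,dsfont,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\err}{err}
\newcommand{\Id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{Gluing approximation chains, and seedless extraction\\ from approximately uniform registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ bits, each within purified distance $\epsilon$ of being uniform and independent of the earlier bits and of a quantum register $B$. The hybrid argument says nothing about the whole string once $n\gg1/\epsilon$. Marwah and Dupuis showed that such an approximation chain still has a large smooth min-entropy, so that randomness can be extracted from it with a perfect seed. We determine what can be done with no seed. For $m\le(1-\gamma)n$, the least worst-case error of a deterministic function with $m$ output bits is $\min\{1,\epsilon\sqrt{\log^*m}\}$ in purified distance, up to a factor depending only on $\gamma>0$. Here $\log^*$ is the iterated logarithm. The upper bound is attained by a polynomial-time function that does not depend on $\epsilon$, and it extends to qubits. The lower bound holds already for classical $B$.

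Our main tool is a Markov inequality for non-commuting events. It lets us glue the members of any finite-dimensional approximation chain into one state, which inherits their min-entropy bounds on many blocks at once, up to a limited number of faults. It also gives a lower bound on the smooth min-entropy by a sum of $n$ smooth entropies $H_{\min}^{\downarrow}$, in which the smoothing parameters add in quadrature.
\end{abstract}

\tableofcontents

\section{Introduction}

Guarantees on a source of randomness often concern one output at a time: the next output is almost uniform, even to an adversary who has seen the previous ones. Applications need the entire string to be almost uniform. The usual passage from the first statement to the second is the hybrid argument, which multiplies the error by the number of outputs. For a physical device the error per output is a constant, so this argument fails after a constant number of steps.

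Marwah and Dupuis \cite{MD24a} introduced \emph{approximation chains} to study this regime. An approximation chain for $\rho_{A_1^nB}$ is a sequence of states $\sigma^{(k)}$ with $\sigma^{(k)}\approx\rho_{A_1^kB}$ for each $k$. Its members need not be marginals of a common state. In the basic example the $A_k$ are bits or qubits, and
\begin{align}
 P\big(\rho_{A_1^kB},\ \tau_{A_k}\otimes\rho_{A_1^{k-1}B}\big)\le\epsilon
 \qquad\text{for every }1\le k\le n, \label{eq:chain}
\end{align}
where $P$ is the purified distance and $\tau$ is the maximally mixed state. We call such registers \emph{$\epsilon$-uniform}. For instance, the answers of a device with memory are of this kind if it wins each round of a sequential CHSH test with nearly optimal probability \cite[Sec.~4.2]{MD24a}. The string itself can be far from uniform, as independent biased coins show. Nevertheless, it is proved in \cite{MD24a} that its smooth min-entropy per register tends to $1$ as $n\to\infty$ and then $\epsilon\to0$.

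To turn min-entropy into uniform bits one needs an independent uniform seed. Yet Eq.~\ref{eq:chain} describes a situation in which no bit is known to be perfect. This leads to the question of how much of the hybrid argument's loss can be removed by \emph{deterministic} processing. Define
\[
 \err(n,m,\epsilon):=\min_{f:\{0,1\}^n\to\{0,1\}^m}\ \sup_\rho\
 P\big(\rho_{f(A_1^n)B},\ \tau\otimes\rho_B\big),
\]
where the supremum is over $\epsilon$-uniform classical bits with quantum side information of any finite dimension. In Theorems \ref{th:upper} and \ref{th:lower} we prove that, for $\gamma\in(0,1)$, $\epsilon\in(0,1]$ and $1\le m\le(1-\gamma)n$,
\begin{align}
 \tfrac17\min\Big\{1,\epsilon\sqrt{\log^*m}\Big\}\ \le\ \err(n,m,\epsilon)\ \le\ C_\gamma\,\epsilon\sqrt{\log^*m}.
 \label{eq:main}
\end{align}
Thus the factor $m$ of the hybrid argument can be reduced to $\sqrt{\log^*m}$ by giving up any fixed fraction of the bits. It cannot be reduced to a constant, however many bits are given up.

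The upper bound needs more than an entropy bound for the whole string. It needs one state near $\rho$ in which several blocks have high entropy simultaneously. Classically, one counts the steps at which the next symbol is atypical and applies Markov's inequality to the count. This is the classical argument of \cite[Sec.~4]{MD24a}, where its quantum generalisation was left unresolved. That paper and its sequel \cite{MD24b} work instead with divergences from an auxiliary state, an approach which has since been used for rigidity theorems \cite{AKT26}.

We show that the counting argument does have a quantum version. The count is kept in a register prepared in uniform superposition, so that updating it hardly disturbs the state. The resulting inequality (Lemma \ref{lem:markov}) has the same constant as Markov's. From it we derive a gluing theorem for general approximation chains (Theorem \ref{th:glue}). One consequence is that, for every state and $\delta\in(0,1)$,
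\begin{align}
 H_{\min}^{\delta}(A_1^n|B)_\rho\ \ge\ \sum_{k=1}^nH_{\min}^{\downarrow,\epsilon_k}(A_k|A_1^{k-1}B)_\rho-2\log\frac1{1-\delta}
 \qquad\text{if }\ \sum_k\epsilon_k^2\le\delta^2. \label{eq:quad}
\end{align}
Iterating the standard chain rule \cite{VDTR13} makes the smoothing parameters add at least linearly and costs an additive term at every step. Corollary \ref{cor:chain} also covers $\sum_k\epsilon_k^2\gg1$, which is the regime of the universal chain rule of \cite{MD24b}.

Sequential sources have a long classical history. Santha and Vazirani \cite{SV86} and Chor and Goldreich \cite{CG88} require unpredictability for \emph{every} value of the past, and the argument of \cite{SV86} already rules out an error of smaller order than $\epsilon$. Eq.~\ref{eq:chain} constrains each step only on average over the past. Doron, Moshkovitz, Oh and Zuckerman \cite{DMOZ23,DMOZ25} construct condensers for classical sources under related relaxations, allowing much lower entropy. Foreman and Masanes \cite{FM25} construct seedless extractors for the outputs of Bell tests. To our knowledge, Eq.~\ref{eq:main} is new even for classical side information. The layout of our extractor is the block-source scheme of \cite{CG88,NZ96}, with rapidly growing blocks as in \cite{Zuc97}. An iterated logarithm also appears in lower bounds for collective coin flipping \cite{RSZ02}.

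\section{Background and Notation}

All registers are finite dimensional and logarithms are in base $2$. We write $[n]=\{1,\dots,n\}$ and $A_i^j=(A_i,\dots,A_j)$. The binary entropy is $H_{\rm b}$. Set $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*m$ be the least $j\ge1$ with $m\le\tow(j)$. The trace, Hilbert--Schmidt and operator norms are $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$.

For positive operators, $F(\alpha,\beta)=\Vert\sqrt\alpha\sqrt\beta\Vert_1^2$. The purified distance between a state and a subnormalised state is $P=\sqrt{1-F}$. Most of our estimates use the Bures distance
\[
 d(\alpha,\beta):=\Big(\tr\alpha+\tr\beta-2\sqrt{F(\alpha,\beta)}\Big)^{1/2}.
\]
It has the following standard properties \cite{Wat18,Tom16}.
\begin{enumerate}
\item It is a metric on positive operators and contracts under channels. Its square is homogeneous of degree one and additive over direct sums.
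\item It is the least Euclidean distance between purifications. Equivalently, it is the minimum of $\Vert M-\beta^{1/2}\Vert_2$ over square matrices with $MM^\dagger=\alpha$ (Uhlmann).
\item There is a POVM $\{O_i\}$ with $d(\alpha,\beta)^2=\sum_i(\sqrt{\tr O_i\alpha}-\sqrt{\tr O_i\beta})^2$ (Fuchs--Caves).
\end{enumerate}
For normalised states, with $D$ the relative entropy,
\begin{align}
 \tfrac12\norm{\rho-\sigma}_1\le P(\rho,\sigma)\le d(\rho,\sigma)\le\sqrt2P(\rho,\sigma),\qquad
 P(\rho,\sigma)^2\le\min\big\{\norm{\rho-\sigma}_1,D(\rho\Vert\sigma)\big\}. \label{eq:dist}
\end{align}

The min-entropy $H_{\min}(A|B)_\omega$ is the largest $h$ such that $\omega_{AB}\le2^{-h}\Id_A\otimes\sigma_B$ for some state $\sigma_B$. Taking $\sigma_B=\omega_B$ instead defines $H_{\min}^\downarrow(A|B)_\omega$, which is at most $\log|A|$. The smooth versions $H_{\min}^\epsilon$ and $H_{\min}^{\downarrow,\epsilon}$ are suprema over subnormalised states within purified distance $\epsilon<1$. Every positive operator satisfies
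\begin{align}
 \omega_{AB}\le|A|\,\Id_A\otimes\omega_B. \label{eq:dim}
\end{align}

We use two constructions from pseudorandomness.

\begin{theorem}[Trevisan's extractor, a special case of {\cite[Sec.~5.1]{DPVR12}}]\label{th:trev}
For all large $t$ there is a polynomial-time family of surjective $\mathbb F_2$-linear maps $\Ext_y:\{0,1\}^t\to\{0,1\}^{\lfloor t/4\rfloor}$, indexed by seeds of $s(t)=O(\log^3t)$ bits, with the following property. If $\rho_{XB}$ is a classical-quantum state with $H_{\min}(X|B)_\rho\ge t/3$, $Y$ is an independent uniform seed and $Z=\Ext_Y(X)$, then
\[
 \tfrac12\norm{\rho_{ZYB}-\tau_Z\otimes\tau_Y\otimes\rho_B}_1\le t^{-10}.
\]
\end{theorem}

Each output bit of this extractor is a position in a list-decodable encoding of the input. The maps are therefore linear when the code is, and one may use the Reed--Solomon code concatenated with the Hadamard code \cite{MPS12}. To arrange surjectivity, start with error $t^{-10}/3$. On a uniform input, a non-surjective linear map has error at least $1/2$, so at most a fraction $2t^{-10}/3$ of the maps are non-surjective. Replace each of them by a fixed surjective map.

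\begin{theorem}[Small-bias generator \cite{AGHP92}]\label{th:bias}
For all $N$ and $s\ge2$ there is a polynomial-time map $G:\{0,1\}^s\to\{0,1\}^N$ such that $|\E_y(-1)^{v\cdot G(y)}|\le N2^{-\lfloor s/2\rfloor}$ for every $v\ne0$.
\end{theorem}

\section{A Markov inequality for non-commuting events}

Suppose that step $k$ of a classical process is faulty with probability $p_k$. Markov's inequality says that more than $L$ faults occur with probability at most $\sum_kp_k/(L+1)$, whatever the correlations between them. In a quantum process, recording the faults changes the state. Once $\sum_kp_k$ is large, the later steps may no longer have fault probability $p_k$. We avoid this by using a counter whose initial value is undetermined.

Let $\psi_0$ be a unit vector, let $V_1,\dots,V_n$ be isometries, and put $\psi_k=V_k\psi_{k-1}$. Let $\Pi_k$ be a projector on the space containing $\psi_k$. We regard $\Pi_k^\perp=\Id-\Pi_k$ as a fault at step $k$.

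Divide $[n]$ into consecutive intervals $I_1,\dots,I_r$ and give $I_j$ an integer budget $L_j\ge0$. For each $j$, introduce a counter $C_j$ with basis $\ket0,\dots,\ket{L_j}$ and the truncated shift
\[
 \Theta_j\ket c=\ket{c+1}\quad(c<L_j),\qquad\Theta_j\ket{L_j}=0.
\]
Let $u$ be the product of the uniform superpositions of all the counters. Define
\begin{align}
 \xi_0:=\psi_0\otimes u,\qquad \xi_k:=M_kV_k\xi_{k-1},\qquad
 M_k:=\Pi_k\otimes\Id+\Pi_k^\perp\otimes\Theta_j\quad(k\in I_j). \label{eq:xi}
\end{align}
Each $M_k$ is a contraction. Since $\Theta_j^{L_j+1}=0$, every branch with more than $L_j$ faults in $I_j$ is removed.

\begin{lemma}\label{lem:markov}
For every $k\le n$,
\[
 \norm{\psi_k\otimes u-\xi_k}^2\le\sum_{j=1}^r\frac1{L_j+1}\sum_{i\in I_j}\big\Vert\Pi_i^\perp\psi_i\big\Vert^2.
\]
\end{lemma}
\begin{proof}
Let $e_k=\psi_k\otimes u-\xi_k$, so that $e_0=0$. For $k\in I_j$,
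\[
 e_k=M_kV_ke_{k-1}+\Pi_k^\perp\psi_k\otimes(u-\Theta_ju).
\]
The vector $u-\Theta_ju$ has norm $(L_j+1)^{-1/2}$, and its counter $C_j$ is in the state $\ket0$. As $\Theta_j^\dagger\ket0=0$, the second term is annihilated by $M_k^\dagger$. It is therefore orthogonal to the first, and
\[
 \norm{e_k}^2\le\norm{e_{k-1}}^2+\frac{\Vert\Pi_k^\perp\psi_k\Vert^2}{L_j+1}.
\]
Summing over the steps proves the claim.
\end{proof}

The fault probabilities on the right are those of the \emph{undisturbed} process. To see the analogy with Markov's inequality, take one interval with budget $L$. Let $\psi_S$ be the branch obtained by inserting $\Pi_k^\perp$ for $k\in S$ and $\Pi_k$ for $k\notin S$. Then $\psi_n=\sum_S\psi_S$, and the lemma reads
\[
 \sum_{c=0}^{L}\Big\Vert\sum_{|S|>c}\psi_S\Big\Vert^2\le\sum_{k=1}^n\big\Vert\Pi_k^\perp\psi_k\big\Vert^2.
\]
This mirrors the formula $\sum_{c\ge0}\Pr[N>c]=\E N$, although the branches need not be orthogonal. The case $L=0$ is the estimate behind the quantum union bound \cite{Sen12,Gao15}. Nearly shift-invariant registers have been used for other purposes, including catalytic coherence \cite{Abe14} and the conversion of Las Vegas query algorithms into Monte Carlo ones \cite{BY23}.

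\section{Gluing an approximation chain}

We now apply Lemma \ref{lem:markov} to an arbitrary state $\rho_{A_1^nB}$. No process producing the state needs to be given, because its purification can always be generated one register at a time.

\begin{theorem}\label{th:glue}
Let $\rho_{A_1^nB}$ be a state. For each $k\in[n]$, let $\sigma^{(k)}_{A_1^kB}$ be a subnormalised state with
\[
 P(\rho_{A_1^kB},\sigma^{(k)})\le\epsilon_k,\qquad
 \sigma^{(k)}_{A_1^kB}\le2^{-h_k}\Id_{A_k}\otimes\sigma^{(k)}_{A_1^{k-1}B}.
\]
Let $0=n_0<\dots<n_r=n$, let $I_j=\{n_{j-1}+1,\dots,n_j\}$, and let $L_j\ge0$ be integers. Put
\[
 \delta^2:=\sum_{j=1}^r\frac1{L_j+1}\sum_{k\in I_j}\epsilon_k^2,\qquad
 W_j:=\sum_{\substack{S\subseteq I_j\\|S|\le L_j}}\ \prod_{k\in S}|A_k|\prod_{k\in I_j\setminus S}2^{-h_k}.
\]
Then there are subnormalised states $\omega^{(j)}$ on $A_1^{n_j}B$, with $\omega^{(0)}=\rho_B$, such that for every $j\in[r]$
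\begin{align}
 d\big(\omega^{(j)},\rho_{A_1^{n_j}B}\big)&\le\delta,\label{eq:g1}\\
 \tr_{A_{I_j}}\omega^{(j)}&\le\omega^{(j-1)},\label{eq:g2}\\
 \omega^{(j)}&\le W_j\,\Id_{A_{I_j}}\otimes\omega^{(j-1)}.\label{eq:g3}
\end{align}
\end{theorem}
\begin{proof}
For $0\le k\le n$, let $\psi_k$ purify $\rho_{A_1^kB}$ using a register $E_k$ isomorphic to $A_1^kB$. Both $\psi_{k-1}$ and $\psi_k$ purify $\rho_{A_1^{k-1}B}$, so $\psi_k=V_k\psi_{k-1}$ for an isometry $V_k:E_{k-1}\to A_kE_k$. By Uhlmann's theorem, $\sigma^{(k)}$ has a purification $\phi_k$ with $|\braket{\phi_k|\psi_k}|^2\ge1-\epsilon_k^2$.

Let $\Pi_k$ project onto the support of the marginal of $\phi_k$ on $A_kE_k$. Since $\Pi_k\phi_k=\phi_k$ and $\norm{\phi_k}\le1$, we have $\norm{\Pi_k\psi_k}\ge|\braket{\phi_k|\psi_k}|$. Hence $\Vert\Pi_k^\perp\psi_k\Vert\le\epsilon_k$.

Write $[\chi]_k$ for the marginal of a vector $\chi$ on $A_1^kB$. Define $\xi_k$ by Eq.~\ref{eq:xi} and set $\omega^{(j)}:=[\xi_{n_j}]_{n_j}$. Lemma \ref{lem:markov} gives Eq.~\ref{eq:g1}. The vector $\xi_{n_j}$ is obtained from $\xi_{n_{j-1}}$ by a contraction acting only on $E_{n_{j-1}}$ and the counters. Such a contraction can only decrease the marginal on the other registers, which gives Eq.~\ref{eq:g2}.

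It remains to prove Eq.~\ref{eq:g3}. By the Schmidt decomposition of $\phi_k$, every vector on $A_1^kBE_k$ in the range of $\Pi_k$ equals $K\phi_k$ for some operator $K$ on $A_1^{k-1}B$. Its marginal $K\sigma^{(k)}K^\dagger$ obeys the same operator inequality as $\sigma^{(k)}$. For a vector $\chi$ that also includes the counters, we apply this to each component in the counter basis and sum. Together with Eq.~\ref{eq:dim}, this gives
\begin{align}
 2^{h_k}[\Pi_k\chi]_k+\frac1{|A_k|}[\Pi_k^\perp\chi]_k
 \le\Id_{A_k}\otimes\big([\Pi_k\chi]_{k-1}+[\Pi_k^\perp\chi]_{k-1}\big)
 =\Id_{A_k}\otimes[\chi]_{k-1}. \label{eq:step}
\end{align}
The equality holds because $\Pi_k$ acts only on $A_kE_k$.

Fix $j$. For $S\subseteq I_j$, let $\chi_S$ be obtained from $\xi_{n_{j-1}}$ by applying, for each $k\in I_j$ in order, $\Pi_k^\perp V_k$ if $k\in S$ and $\Pi_kV_k$ otherwise. Let $w_S=\prod_{k\in S}|A_k|\prod_{k\in I_j\setminus S}2^{-h_k}$. Using Eq.~\ref{eq:step} once for each step of the interval, from the last to the first, we get
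\[
 \sum_{S\subseteq I_j}w_S^{-1}[\chi_S]_{n_j}\le\Id_{A_{I_j}}\otimes\omega^{(j-1)}.
\]
Moreover, $\xi_{n_j}=\sum_{|S|\le L_j}\Theta_j^{|S|}\chi_S$. The Cauchy--Schwarz inequality bounds a superposition by a mixture (as in \cite{BF10}):
\[
 \ket{\xi_{n_j}}\!\bra{\xi_{n_j}}\le W_j\sum_{|S|\le L_j}w_S^{-1}\,\Theta_j^{|S|}\ket{\chi_S}\!\bra{\chi_S}(\Theta_j^\dagger)^{|S|}.
\]
Taking marginals and using $[\Theta_j^{|S|}\chi_S]_{n_j}\le[\chi_S]_{n_j}$ proves Eq.~\ref{eq:g3}.
\end{proof}

\subsection{A chain rule for the smooth min-entropy}

\begin{corollary}\label{cor:chain}
Let $\rho_{A_1^nB}$ be a state, $\epsilon_k\in[0,1)$ and $\delta\in(0,1)$. If $\sum_k\epsilon_k^2\le\delta^2$, then Eq.~\ref{eq:quad} holds. If all $A_k$ have dimension $|A|$ and $\kappa:=\sum_k\epsilon_k^2/(n\delta^2)\le1/2$, then
\[
 H_{\min}^\delta(A_1^n|B)_\rho\ge\sum_{k=1}^nH_{\min}^{\downarrow,\epsilon_k}(A_k|A_1^{k-1}B)_\rho
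 -n\big(H_{\rm b}(\kappa)+2\kappa\log|A|\big)-2\log\frac1{1-\delta}.
\]
\end{corollary}
\begin{proof}
Choose $\sigma^{(k)}$ with $h_k$ arbitrarily close to the $k$th smooth entropy. Apply Theorem \ref{th:glue} with one interval, taking $L=0$ in the first case and $L=\lfloor\kappa n\rfloor$ in the second. We obtain $\omega\le W\Id\otimes\rho_B$, and purifications $\xi$ of $\omega$ and $\psi$ of $\rho$ with $\norm{\xi-\psi}\le\delta$.

The distance from $\psi$ to the line through $\xi$ is at most $\delta$, so $P(\rho,\omega/\tr\omega)\le\delta$. Also $\tr\omega\ge(1-\delta)^2$. Hence $H_{\min}^\delta(A_1^n|B)_\rho\ge-\log W-2\log\frac1{1-\delta}$. For $L=0$ we have $W=2^{-\sum_kh_k}$. In the second case, $h_k\le\log|A|$ gives
\begin{align}
 2^{\sum_kh_k}\,W\le\sum_{i\le\kappa n}\binom ni|A|^{2i}\le2^{n(H_{\rm b}(\kappa)+2\kappa\log|A|)},\label{eq:ball}
\end{align}
which completes the proof.
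\end{proof}

With all $\epsilon_k=\epsilon$, the second bound is a universal chain rule in the sense of \cite{MD24b}. It applies to every $\delta\in[\sqrt2\,\epsilon,1)$, and its loss per register is governed by the ratio $\epsilon^2/\delta^2$.

\section{Seedless extraction from approximately uniform registers}

For $v\in\{0,1\}^{2m}$, let $U_v$ be the $m$-qubit Pauli operator whose bit flips and phase flips are given by the two halves of $v$. Our extractor uses the last registers to mask the first ones.

\begin{theorem}\label{th:upper}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for all $1\le m\le(1-\gamma)n$, there is a polynomial-time function $g:\{0,1\}^{n-m}\to\{0,1\}^{2m}$ with the following property. Let $\epsilon\ge0$ and let $\rho_{A_1^nB}$ be any state whose qubits $A_k$ satisfy Eq.~\ref{eq:chain}. Apply $U_{g(a)}$ to $A_1^m$, controlled on the computational basis value $a$ of $A_{m+1}^n$, and discard $A_{m+1}^n$. The resulting state $\rho'$ satisfies
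\[
 P\big(\rho'_{A_1^mB},\ \tau_{A_1^m}\otimes\rho_B\big)\le C_\gamma\,\epsilon\sqrt{\log^*m}.
\]
\end{theorem}

On classical bits the phase flips have no effect. The procedure is then the deterministic function that adds the first half of $g(a_{m+1}^n)$ to $a_1^m$, which gives the upper bound in Eq.~\ref{eq:main}.

The construction divides the registers into $O(\log^*m)$ blocks of rapidly decreasing length. The last block has constant length, so the hybrid argument shows it to be nearly uniform given everything before it. It serves as the seed for extracting from the previous block. That output is the seed for the block before, and so on.

There are two obstacles to getting the right error. First, smoothing the blocks one at a time would make their errors add linearly. Theorem \ref{th:glue} makes them add in quadrature. Second, the usual error bound for an extractor on a short block is a constant that does not decrease with $\epsilon$. We need extractors whose error is a small \emph{fraction} of the distance of their input from uniform. We prove such bounds in the next two subsections and prove the theorem in Sec.~\ref{sec:proof}.

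\subsection{Distance bound for perturbed operators}

\begin{lemma}\label{lem:pert}
Let $\alpha,\beta,\Sigma$ be positive operators with $\alpha-\beta=T\Sigma^{1/2}+\Sigma^{1/2}T^\dagger+R$. For $0<\theta\le1/4$,
\[
 d(\alpha,\beta)^2\le\frac{16}\theta\norm T_2^2+2\norm R_1+4\theta\,d(\beta,\Sigma)^2.
\]
\end{lemma}
\begin{proof}
Take a POVM attaining $d(\alpha,\beta)$. For one of its elements, let $a,b,s,t,r$ be its traces against $\alpha,\beta,\Sigma,TT^\dagger,R$. Then $a-b=w+r$, where $w^2\le4st$ by the Cauchy--Schwarz inequality. We bound $(\sqrt a-\sqrt b)^2$ in three cases.
\begin{enumerate}
\item If $\max\{a,b\}\le\theta s$, it is at most $\theta s\le4\theta(\sqrt s-\sqrt b)^2$, since $\sqrt b\le\sqrt s/2$.
\item If $|w|\le|r|$, it is at most $|a-b|\le2|r|$.
\item Otherwise, it is at most $(a-b)^2/\max\{a,b\}\le4w^2/\max\{a,b\}\le16t/\theta$.
\end{enumerate}
Sum over the POVM elements. By data processing, the terms $(\sqrt s-\sqrt b)^2$ sum to at most $d(\beta,\Sigma)^2$.
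\end{proof}

\subsection{Extractors with relative error}

The operators in the next two lemmas need not be normalised.

\begin{lemma}\label{lem:ext}
Let $t$ be larger than an absolute constant. Let $\omega_{XB}\ge0$ be classical on the $t$-bit register $X$, and suppose $\omega_{XB}\le2^{t/8}\tau_X\otimes\sigma_B$ for some $\sigma_B\ge0$. Let $Z=\Ext_Y(X)$, where $Y$ is an independent uniform seed. Then
\[
 d(\omega_{ZB},\tau_Z\otimes\omega_B)\le t^{-2}\,d(\omega_{XB},\tau_X\otimes\sigma_B).
\]
\end{lemma}
\begin{proof}
Restricting $B$ to the support of $\sigma$, we may assume that $\sigma$ is invertible. Put $\Gamma=2^{t/8}$, $\lambda=2^{-3t/8}$ and $\eta=t^{-10}$. Write $\omega_{XB}=\E_x\ket x\!\bra x\otimes\omega_x$ with $x$ uniform, and set
\[
 \mu:=d(\omega_{XB},\tau_X\otimes\sigma)^2=\E_x\,d(\omega_x,\sigma)^2.
\]
The claim is immediate if $\mu=0$, so assume $\mu>0$. Choose $\Delta_x=\sigma^{1/2}D_x$ with
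\[
 \omega_x=(\sigma^{1/2}+\Delta_x)(\sigma^{1/2}+\Delta_x)^\dagger,\qquad\E_x\norm{\Delta_x}_2^2=\mu.
\]
From $\omega_x\le\Gamma\sigma$ we get $\norm{\Id+D_x}_\infty\le\sqrt\Gamma$, and so $\norm{D_x}_\infty\le2\sqrt\Gamma$.

Let $N=\E_xD_xD_x^\dagger$, so that $\tr\sigma N=\mu$. Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue above $\lambda$. Split $\Delta_x=\Delta_x'+\Delta_x''$, where
\[
 \Delta_x'=\sigma^{1/2}\Pi D_x,\qquad\Delta_x''=\sigma^{1/2}K_x,\qquad K_x=\Pi^\perp D_x.
\]
Since $\Pi N\Pi^\perp=0$, we have $\E_x\tr\Delta_x'\Delta_x''^\dagger=0$. Hence $\E_x\norm{\Delta_x'}_2^2\le\mu$, and $F_x:=\Delta_x'+\frac12\Delta_x''$ satisfies $\E_x\norm{F_x}_2^2\le\mu$. Expanding $\omega_x$ gives
\[
 \omega_x=\sigma+(\Delta_x+F_xK_x^\dagger)\sigma^{1/2}+\sigma^{1/2}(\Delta_x+F_xK_x^\dagger)^\dagger+\nu_x,
 \qquad\nu_x:=\Delta_x'\Delta_x'^\dagger.
\]

For a matrix-valued function $\varphi$ of $x$, write
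\[
 \langle\varphi\rangle_{y,z}:=\E[\varphi_x\mid\Ext_y(x)=z]-\E_x\varphi_x.
\]
The pair $(y,z)$ is uniform, because each $\Ext_y$ is surjective and linear. Put $\omega_{y,z}=\E[\omega_x\mid\Ext_y(x)=z]$. Then $\omega_{y,z}-\omega_B$ has the form required by Lemma \ref{lem:pert}, with
\[
 \Sigma=\sigma,\qquad T=\langle\Delta\rangle_{y,z}+\langle FK^\dagger\rangle_{y,z},\qquad R=\langle\nu\rangle_{y,z}.
\]
We bound the three contributions in turn.

\emph{The linear term.} Fix $v\ne0$. The uniform distribution on $\{x:v\cdot x=0\}$ has min-entropy $t-1$. Its image is at trace distance $1/2$ from uniform whenever $v$ lies in the row space of $\Ext_y$. By Theorem \ref{th:trev}, this happens with probability at most $2\eta$. Conditioning on $\Ext_y(x)$ keeps exactly the Fourier coefficients in the row space, so Parseval's identity gives
\[
 \E_{y,z}\norm{\langle\Delta\rangle_{y,z}}_2^2\le2\eta\mu.
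\]

\emph{The small eigenvalues of $N$.} Each fibre of $\Ext_y$ has probability at least $2^{-t/4}$, so
\[
 \E[K_xK_x^\dagger\mid\Ext_y(x)=z]\le2^{t/4}\,\Pi^\perp N\Pi^\perp\le2^{-t/8}\Id.
\]
For any distribution of $x$, writing the average as a block row times a block column gives $\Vert\E F_xK_x^\dagger\Vert_2^2\le\E\norm{F_x}_2^2\cdot\Vert\E K_xK_x^\dagger\Vert_\infty$. We apply this on each fibre. Since subtracting the mean can only reduce the second moment,
\[
 \E_{y,z}\big\Vert\langle FK^\dagger\rangle_{y,z}\big\Vert_2^2\le2^{-t/8}\mu.
\]

\emph{The large eigenvalues of $N$.} We have $\nu_x\le4\Gamma\sigma^{1/2}\Pi\sigma^{1/2}$. Since $\lambda\Pi\le N$, the right side has trace at most $4\Gamma\mu/\lambda=2^{t/2+2}\mu$. The operator $\mu^{-1}\E_x\ket x\!\bra x\otimes\nu_x$ has trace at most $1$. Complete it to a state by adding a multiple of $\tau_X\otimes\ket\perp\!\bra\perp$, where $\ket\perp$ is a new basis vector of $B$. This state has min-entropy at least $t-\log(2^{t/2+2}+1)\ge t/3$. Theorem \ref{th:trev} gives
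\[
 \E_{y,z}\norm{\langle\nu\rangle_{y,z}}_1\le2\eta\mu.
\]

Finally, data processing gives $d(\omega_B,\sigma)^2\le\mu$, and it also allows us to discard the seed. By Lemma \ref{lem:pert} with $\theta=t^{-5}$,
\[
 d(\omega_{ZB},\tau_Z\otimes\omega_B)^2\le\E_{y,z}\,d(\omega_{y,z},\omega_B)^2
 \le\Big(\frac{32}\theta\big(2\eta+2^{-t/8}\big)+4\eta+4\theta\Big)\mu.
\]
The bracket is $O(t^{-5})$, and hence at most $t^{-4}$ for large $t$.
\end{proof}

Lemma \ref{lem:ext} stretches a short seed but keeps only a quarter of its input. For the first block we use small-bias masking, which needs a longer seed and keeps everything. Its extraction property is known \cite{DS05,FS08,DD10}. We again need a relative version.

\begin{lemma}\label{lem:mask}
Let $m\ge516$ and $s\ge24\log m$. Take $G:\{0,1\}^s\to\{0,1\}^{2m}$ from Theorem \ref{th:bias}, and let $\mathcal E(\cdot)=\E_y\,U_{G(y)}(\cdot)U_{G(y)}^\dagger$ act on an $m$-qubit register $X$. If $0\le\omega_{XB}\le2^{s/2}\tau_X\otimes\sigma_B$, then
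\[
 d\big(\mathcal E(\omega_{XB}),\tau_X\otimes\omega_B\big)\le m^{-2}\,d(\omega_{XB},\tau_X\otimes\sigma_B).
\]
\end{lemma}
\begin{proof}
Put $\Gamma=2^{s/2}$, $\Sigma=\tau_X\otimes\sigma_B$ and $\mu=d(\omega,\Sigma)^2$. As before, we may assume $\Sigma$ is invertible. Write $\omega=(\Sigma^{1/2}+\Delta)(\Sigma^{1/2}+\Delta)^\dagger$ with $\Delta=\Sigma^{1/2}D$, $\norm\Delta_2^2=\mu$ and $\norm D_\infty\le2\sqrt\Gamma$. Then
\[
 \omega=\Sigma+T_0\Sigma^{1/2}+\Sigma^{1/2}T_0^\dagger,\qquad
 T_0:=\Delta\big(\Id+\tfrac12D^\dagger\big),\qquad\norm{T_0}_2^2\le4\Gamma\mu.
\]
Let $\mathcal E_0(\cdot)=\tau_X\otimes\tr_X(\cdot)$. Both $\mathcal E$ and $\mathcal E_0$ fix $\Sigma$ and commute with multiplication by $\Sigma^{1/2}$. Therefore $\mathcal E(\omega)-\tau_X\otimes\omega_B=T\Sigma^{1/2}+\Sigma^{1/2}T^\dagger$, where $T=(\mathcal E-\mathcal E_0)(T_0)$.

In the Pauli expansion on $X$, the map $\mathcal E-\mathcal E_0$ removes the identity component. It multiplies each other component by $\E_y(-1)^{v\cdot G(y)}$ for some $v\ne0$. Hence
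\[
 \norm T_2^2\le4m^2\,2^{1-s}\cdot4\Gamma\mu\le32m^{-10}\mu.
\]
Lemma \ref{lem:pert} with $\theta=m^{-5}$ and $R=0$ bounds the squared distance by $516m^{-5}\mu\le m^{-4}\mu$.
\end{proof}

\subsection{Proof of the extraction theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
By the triangle inequality and Eq.~\ref{eq:dist}, any $t$ consecutive registers satisfy
\begin{align}
 d\big(\rho_{A_1^{k+t}B},\ \tau_{A_{k+1}^{k+t}}\otimes\rho_{A_1^kB}\big)\le\sqrt2\,t\epsilon. \label{eq:hybrid}
\end{align}
If $m$ is bounded by a constant depending on $\gamma$, we may therefore take $g=0$. From now on, $m$ is large in terms of $\gamma$.

\emph{Construction.} Fix an absolute constant $t_*\ge2$ such that, for $t\ge t_*$, Lemma \ref{lem:ext} applies and $4s(t)\le t/2$. Define
\[
 t_1=m,\qquad t_2=\lfloor\gamma m/2\rfloor,\qquad t_{j+1}=4s(t_j)\quad(j\ge2),
\]
stopping at the first index $r$ with $t_r<t_*$. For large $m$ we have $r\ge3$. The lengths at least halve at each step, so
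\[
 \sum_{j\ge2}t_j\le\gamma m\le n-m,\qquad\sum_{j<r}\frac1{t_j}\le1.
\]
Two steps of the recursion take any sufficiently large $t$ below $\log t$. Hence $r=O(\log^*m)$.

Let $X_1,\dots,X_r$ be consecutive blocks of these lengths, starting with $X_1=A_1^m$, and ignore any later registers. Let $Y_r$ be the first quarter of $X_r$, and set
\[
 Y_j=\Ext_{Y_{j+1}}(X_j)\qquad(j=r-1,\dots,2).
\]
Each seed has the required length. The string $Y_2$ has $s=\lfloor t_2/4\rfloor$ bits, and $s\ge\max\{\gamma m/16,\,24\log m\}$ for large $m$. We take $g=G(Y_2)$, and we write $Y_1$ for the register $X_1$ after it has been masked by $U_{G(Y_2)}$.

\emph{Gluing.} Dephasing $X_2^r$ in the computational basis preserves Eq.~\ref{eq:chain} and does not change the output. We may thus assume that these blocks are classical. Choose $\kappa=\kappa(\gamma)\in(0,1/2]$ with $H_{\rm b}(\kappa)+2\kappa\le\gamma/32$. Apply Theorem \ref{th:glue} to the $r$ blocks, with
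\[
 \sigma^{(k)}=\tau_{A_k}\otimes\rho_{A_1^{k-1}B},\qquad h_k=1,\qquad L_j=\lfloor\kappa t_j\rfloor.
\]
Then $\delta^2\le r\epsilon^2/\kappa$, and $W_j\le2^{\gamma t_j/32}\,2^{-t_j}$ by Eq.~\ref{eq:ball}. Dephasing preserves Eqs.~\ref{eq:g1}--\ref{eq:g3}, so we may take the operators $\omega^{(j)}$ to be classical on all blocks after the first.

Let $\omega=\omega^{(r)}$ and $B_j=X_1^{j-1}B$. Eqs.~\ref{eq:g2} and \ref{eq:g3} give
\begin{align}
 \omega_{X_jB_j}\le\omega^{(j)}\le2^{\gamma t_j/32}\,\tau_{X_j}\otimes\omega^{(j-1)}. \label{eq:dom}
\end{align}
Eqs.~\ref{eq:g1} and \ref{eq:hybrid} give
\begin{align}
 d\big(\omega_{X_jB_j},\tau_{X_j}\otimes\omega^{(j-1)}\big)\le2\delta+\sqrt2\,t_j\epsilon. \label{eq:near}
\end{align}

\emph{Running the extractor on $\omega$.} Define $\zeta_j=d(\omega_{Y_jB_j},\tau_{Y_j}\otimes\omega_{B_j})$. For the last block, Eqs.~\ref{eq:g1} and \ref{eq:hybrid} give $\zeta_r\le2\delta+\sqrt2\,t_*\epsilon$.

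For $j<r$, the operator $\omega_{Y_jB_j}$ is the image of $\omega_{Y_{j+1}X_jB_j}$ under a channel. Replacing this input by $\tau_{Y_{j+1}}\otimes\omega_{X_jB_j}$ moves the output by at most $\zeta_{j+1}$. After the replacement, the seed is uniform and independent. By Eq.~\ref{eq:dom}, Lemma \ref{lem:ext} applies if $j\ge2$, and Lemma \ref{lem:mask} applies if $j=1$. With Eq.~\ref{eq:near}, we obtain
\[
 \zeta_j\le\zeta_{j+1}+t_j^{-2}\big(2\delta+\sqrt2\,t_j\epsilon\big)\le\zeta_{j+1}+\frac{2\delta+\sqrt2\,\epsilon}{t_j}.
\]
Summing gives $\zeta_1\le4\delta+\sqrt2(t_*+1)\epsilon$. Replacing $\omega$ by $\rho$ in both arguments costs at most $2\delta$. Therefore
\[
 P\big(\rho'_{A_1^mB},\tau\otimes\rho_B\big)\le6\epsilon\sqrt{r/\kappa}+\sqrt2(t_*+1)\epsilon\le C_\gamma\,\epsilon\sqrt{\log^*m}.\qedhere
\]
\end{proof}

\subsection{Necessity of the iterated logarithm}

Our construction pays once for each of its scales. We now show that every function must do the same. Revealing one output bit leaks little information in total, so it can affect only a few positions strongly. A second attack reveals a list of possible outputs that does not depend on those positions. It leaks more in total, but at other positions. We repeat this and mix the attacks.

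\begin{theorem}\label{th:lower}
Let $f:\{0,1\}^n\to\{0,1\}^m$ be any function with $m\ge1$, and let $\eta\in(0,1]$. There is a classical distribution $\rho_{A_1^nB}$, with $A_1^n$ uniform, that has the following properties.
\begin{enumerate}
\item For every $k$, the relative entropy, the trace distance and the squared purified distance from $\rho_{A_1^kB}$ to $\tau_{A_k}\otimes\rho_{A_1^{k-1}B}$ are at most $\eta$.
\item The trace distance and the squared purified distance between $\rho_{f(A_1^n)B}$ and $\tau\otimes\rho_B$ are at least $\frac1{40}\min\{1,\eta\log^*m\}$.
\end{enumerate}
\end{theorem}

Taking $\eta=\epsilon^2$ gives the lower bound in Eq.~\ref{eq:main}.

\begin{proof}
Let $J=\max\{1,\lfloor\frac13\log^*m\rfloor\}$, so that $J\ge\frac15\log^*m$. We construct sets of positions $\emptyset=S_1\subseteq S_2\subseteq\cdots$ and random variables $\Lambda_1,\dots,\Lambda_J$.

Given $S_j$, put $v_j=|S_j|+1$. Let $\Lambda_j$ be the set of $v_j$-bit prefixes of $f(a)$, as $a$ ranges over the strings that agree with $A_1^n$ outside $S_j$. This set contains the prefix of the true output, and it contains at most half of $\{0,1\}^{v_j}$. Define
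\[
 i_{j,k}:=I(A_k:A_1^{k-1}\Lambda_j)\le1,\qquad S_{j+1}:=S_j\cup\{k:i_{j,k}>J^{-2}\}.
\]
The bits $A_k$ are independent and $\Lambda_j$ takes at most $2^{2^{v_j}}$ values. The chain rule therefore gives $\sum_ki_{j,k}=I(A_1^n:\Lambda_j)\le2^{v_j}$, and so
\[
 v_{j+1}\le v_j+J^22^{v_j}.
\]

We must check that the prefixes exist, that is, $v_j\le m$ for $j\le J$. For $J=1$ this holds because $v_1=1$. Otherwise, we use $w+w^22^w\le2^{2^w}$ for $w\ge4$, together with $\tow(J+1)\ge\max\{J,4\}$. By induction, $v_j\le\tow(J+2j-1)\le\tow(3J-1)\le m$.

If $k\in S_j$, then $\Lambda_j$ does not depend on $A_k$, and so $i_{j,k}=0$. For each $k$, there is therefore at most one $j$ with $i_{j,k}>J^{-2}$. It follows that
\begin{align}
 \sum_{j=1}^Ji_{j,k}\le\sum_{j=1}^J\sqrt{i_{j,k}}\le2. \label{eq:sumi}
\end{align}

Let $q=\min\{1,\eta J/2\}$. Using randomness independent of $A_1^n$, set $B=\perp$ with probability $1-q$. Otherwise set $B=(j,\Lambda_j)$ for a uniform $j\in[J]$. The relative entropy at step $k$ equals $\frac qJ\sum_ji_{j,k}$. By Pinsker's inequality, the trace distance at step $k$ is at most $\frac qJ\sum_j\sqrt{i_{j,k}}$. Both are at most $\eta$ by Eq.~\ref{eq:sumi}, and Eq.~\ref{eq:dist} then bounds the squared purified distance.

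Given any value $B\ne\perp$, the output lies in a known set of density at most $1/2$. Its trace distance from $\tau\otimes\rho_B$ is thus at least $q/2$. Also $\sqrt F\le1-q+q/\sqrt2$, so $P^2\ge1-\sqrt F\ge q/4$. Finally, $q\ge\frac1{10}\min\{1,\eta\log^*m\}$.
\end{proof}

\subsection{Other error measures and non-uniform registers}

The hypotheses in \cite[Sec.~4]{MD24a} use the trace distance or the mutual information. For these measures our two theorems identify exactly when the error can vanish.

\begin{corollary}
Fix $\gamma\in(0,1)$, and let $1\le m_n\le(1-\gamma)n$ and $\eta_n\in(0,1]$. Consider all classical-quantum states on $n$ bits and $B$ for which each $\rho_{A_1^kB}$ is within trace distance $\eta_n$ of $\tau_{A_k}\otimes\rho_{A_1^{k-1}B}$. Deterministic extraction of $m_n$ bits with worst-case error tending to zero is possible if and only if $\eta_n\log^*m_n\to0$. The same holds if each step has relative entropy at most $\eta_n$ instead.
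\end{corollary}
\begin{proof}
By Eq.~\ref{eq:dist}, either hypothesis implies Eq.~\ref{eq:chain} with $\epsilon^2=2\eta_n$. Theorem \ref{th:upper} gives sufficiency and Theorem \ref{th:lower} gives necessity.
\end{proof}

The seed can also be removed for approximately independent classical registers with any known marginal, at a logarithmic cost in the error.

\begin{corollary}
Let $p$ be a distribution on a finite alphabet and let $0<\gamma<H(p)$. There is a constant $C$, depending on $p$ and $\gamma$, such that the following holds for $0<\epsilon\le1/2$ and $n\ge C\log\frac1\epsilon$. There is a function $f$ with at least $n(H(p)-\gamma)$ output bits such that
\[
 P\big(\rho_{f(A_1^n)B},\tau\otimes\rho_B\big)\le C\epsilon\log\tfrac1\epsilon\,\sqrt{\log^*n}
\]
whenever the $A_k$ are classical and $P(\rho_{A_1^kB},\,p_{A_k}\otimes\rho_{A_1^{k-1}B})\le\epsilon$ for every $k$.
\end{corollary}
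\begin{proof}
Apply Hoeffding's inequality and the leftover hash lemma \cite{HILL99} to $p^{\otimes b}$, and fix the best hash function. For large $b$, this maps $p^{\otimes b}$ to $\lfloor b(H(p)-\gamma/2)\rfloor$ bits with error $2^{-\Omega(b)}$. Choose $b=O(\log\frac1\epsilon)$ so that the error is at most $\epsilon$ in purified distance.

Apply this map to consecutive groups of $b$ registers. By the triangle inequality, the image of each group is within $(b+1)\epsilon$ of being uniform and independent of the earlier groups and $B$. The same is true of every prefix of that image. The resulting bits are therefore $2(b+1)\epsilon$-uniform. Now apply Theorem \ref{th:upper}, discarding a small enough fraction to lose at most $\gamma n/4$ bits. Rounding loses at most another $\gamma n/4$ bits when $b$ and $n/b$ are large.
\end{proof}

\subsection{Limitations and further improvements}

Theorem \ref{th:upper} needs the approximation to hold at every step. A bound on the average over $k$ does not suffice: revealing one output bit of $f$ breaks the extractor, while the relative entropies of all $n$ steps sum to at most $1$. Theorem \ref{th:glue} and Corollary \ref{cor:chain}, in contrast, allow arbitrary errors $\epsilon_k$.

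The constant $C_\gamma$ in our proof is large, and we have not tried to optimise it. The order of the error is determined in purified distance. If both the step error $\eta$ and the output error are measured in trace distance, we only place the optimum between the orders $\eta\log^*m$ and $\sqrt{\eta\log^*m}$, when these are small.

Finally, the upper bound applies to qubits, but the lower bound concerns classical functions. We do not know whether a general unitary on the $n$ qubits, followed by a partial trace, can avoid the iterated logarithm.

\end{document}
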